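# The Exact Value of a Polling Schedule in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A master node minimizes a smooth, strongly convex sum whose terms are held by different workers. A polling schedule specifies which workers are asked for gradients and when their replies arrive. We determine the best worst-case distance to the minimizer that any algorithm can guarantee on a given schedule. The answer is exact for every finite schedule, synchronous or not, and for all smoothness constants. It is given by a convex program with one scalar clock per worker. An explicit algorithm attains it, and no randomized algorithm on that schedule does better. We then minimize the network cost jointly over algorithms and schedules, and obtain sharp constants for ill-conditioned problems. An expensive worker can be polled as rarely as if it were alone, while a much less smooth partner pays a factor $\pi/3$ that cannot be reduced. When only a fraction $1/m$ of identical workers can transmit together, round robin is optimal, and the number of rounds grows by the factor $\sqrt{(m^2+9m+2)/12}$.

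## 1. Introduction

Let $N$ workers hold convex functions $f_i:\mathbb R^d\to\mathbb R$, and let a master node seek

$$w^\star=\arg\min_w f(w),\qquad f(w)=\frac\mu2\|w\|^2+\sum_{i\in[N]}f_i(w).\tag{1}$$

Each gradient that reaches the master uses energy, time or bandwidth. The work on cost-efficient SVRG with arbitrary sampling (Anonymous, n.d.) therefore chooses how often to contact each worker by minimizing a network cost subject to a convergence guarantee. It treats stragglers and congested channels, and argues that algorithms and protocols should be designed together.

That design problem judges a pattern of communication by an upper bound for one algorithm. The pattern it selects may thus reflect slack in the bound or a weakness of the algorithm. We ask for the quantity that the bound stands in for: *exactly how much accuracy does a given pattern of communication buy, if it is used in the best possible way?* Constants matter here, because competing schedules often differ by less than a factor of two.

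We answer this question for every schedule in which each worker serves one request at a time. The minimax squared error is exactly $1/W$, where $W$ is the value of an explicit convex program (Propositions 1 and 2). For ill-conditioned problems, the program asks how far a staircase can travel inside a tube around the diagonal of $\mathbb R^N$ (Proposition 3). We use this description to find minimum-cost schedules for stragglers and for congestion.

Our schedules are fixed before the run. They may be drawn from any sampling distribution, but the guarantee must then hold for all objectives on the schedule that was drawn. A guarantee that only holds on average over the draw is weaker, and can be much cheaper when there are many workers (Woodworth & Srebro, 2016). We do not determine that average-case cost, or the value of adapting the schedule to the replies.

Section 2 discusses earlier work. Section 3 gives the algorithm and the exact bounds, Section 4 treats minimum-cost schedules, and Section 5 concludes. All proofs are in the appendix.

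*Notation:* We write $[N]=\{1,\dots,N\}$, $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Norms are Euclidean, and $\mathbb 1$ is an indicator. We use $0/0=0$ and $z/0=\infty$ for $z>0$.

## 2. Literature Review

### 2.1. Sampling, Sliding and Network Costs

Accelerated variance reduction is available under arbitrary sampling (Qian et al., 2019). With unit costs, $O((N+\sum_i\sqrt{L_i/\mu})\log(1/\epsilon))$ randomly chosen gradients suffice (Wang & Zhang, 2022). Mohri et al. (2026) treat unequal costs for Lipschitz terms. For two smooth terms, accelerated gradient sliding evaluates term $i$ only $O(\sqrt{L_i/\mu}\log(1/\epsilon))$ times (Lan & Ouyang, 2022).

Woodworth et al. (2018) prove lower bounds for stochastic optimization on a prescribed dependency graph. Tyurin & Richtárik (2023) find optimal time complexities for workers of unequal speed. These results identify orders of growth, and do not separate schedules whose costs differ by a constant factor.

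### 2.2. Exactly Optimal Methods

For one smooth strongly convex function, triple momentum has the optimal linear rate (Van Scoy et al., 2018). The method ITEM attains the exact minimax distance after any number of steps (Taylor & Drori, 2023; Drori & Taylor, 2022). Upadhyaya et al. (2026) extend that result to an additional term accessed by a proximal oracle. These are the closest results to ours, and each has a single gradient oracle.

For delays and network dynamics, algorithms with certified performance can be synthesized numerically (Miller et al., 2026; Abdelsamed et al., 2026). Such procedures search within a structured class of algorithms and certificates. We know of no exact minimax result for separately polled gradient oracles on a general schedule.

Our proofs use several existing ideas:

- Weighted sums of interpolation inequalities come from performance estimation (Drori & Teboulle, 2014; Taylor et al., 2017).
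- Recursively minimizing a quadratic form is the principle of $H^\infty$ filtering (Hassibi et al., 1999). Having one condition per time cut is analogous to Arveson's (1975) distance formula.
- Our hard functions extend the smoothed maxima of Drori & Taylor (2022). We hide them by a random rotation (Woodworth & Srebro, 2016) and a radial wall (compare Bubeck et al., 2019).

The new ingredients are the clock program and the proof that its dual always yields mutually consistent hard functions for all workers.

## 3. Schedules and Exact Convergence Results

### 3.1. Setting

**Assumption 1.** *Each $f_i$ is convex with an $L_i$-Lipschitz gradient. The constants $\mu,L_1,\dots,L_N>0$ are known.*

An average of $\mu_i$-strongly convex, $\tilde L_i$-smooth losses has this form, with $\mu=\sum_i\mu_i/N$ and $L_i=(\tilde L_i-\mu_i)/N$. Put $\Lambda=\sum_iL_i$ and $\kappa=\Lambda/\mu$. The initial guess is the origin.

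A *schedule* $\mathcal S$ is a sequence of $n$ events, each of which sends a request to a worker or receives a reply. Every worker has at least one request, and its sends and replies alternate, ending with a reply. Request $r$ goes to worker $i(r)$ at event $s_r$ and is answered at event $t_r$. In formulas about $r$, we abbreviate $i(r)$ to $i$.

*State* $k\in\{0,\dots,n\}$ is the situation after $k$ events. Request $r$ is *pending* in state $k$ if $s_r\le k<t_r$, and *completed* if $t_r\le k$. Serial polling, mini-batches and asynchronous operation are all special cases.

At event $s_r$, an algorithm chooses a point $y_r$ from the replies received so far and its own randomness. At event $t_r$, it learns $f_i(y_r)$ and $g_r=\nabla f_i(y_r)$. It finally outputs $\hat w$. The minimax risk of the schedule is

$$\mathcal R(\mathcal S)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{(f_i):\,w^\star\ne0}\ \frac{\mathbb E\|\hat w-w^\star\|^2}{\|w^\star\|^2}.$$

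### 3.2. The Clock Program and an Optimal Algorithm

Define the convex function

$$\chi(A,a,B,T)=\sup_{\xi,\eta\in\mathbb R}\big\{(A-T)\xi-a\eta-A\xi^2-B\xi\eta-(a+B)\eta^2\big\}.\tag{2}$$

For $a\ge0$ and $0\le B\le A$, maximizing over $\eta$ and then $\xi$ gives

$$\chi=\frac{a^2}{4(a+B)}+\frac{\big(A-T+\frac{aB}{2(a+B)}\big)^2}{4A-\frac{B^2}{a+B}}.\tag{3}$$

Give each request two weights $a_r$ and $B_r$. The *clock* $A_{i,k}$ is the sum of $a_r$ over the requests of worker $i$ completed in state $k$. Let $(a_{i,k},B_{i,k})$ be the weights of its pending request, or $(0,0)$ if it has none. Define $W(\mathcal S)$ as the value of

$$\begin{aligned}
\underset{a,B,T,W}{\text{maximize}}\quad&W\\
\text{subject to}\quad&a_r\ge0,\qquad 0\le B_r\le A_{i(r),s_r},\qquad T_k\ge0,\\
&\sum_{i\in[N]}L_i\,\chi(A_{i,k},a_{i,k},B_{i,k},T_k)+W\,\mathbb 1_{k=n}\le1+\mu T_k,\qquad 0\le k\le n.
\end{aligned}\tag{4}$$

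Here $T_k$ is a reference clock. An idle worker is charged $L_i(A_{i,k}-T_k)^2/(4A_{i,k})$ for disagreeing with it, and a busy worker is also charged for the size of its step.

By (2), problem (4) is a semidefinite program with $3\times3$ blocks, and its size does not depend on $d$. Zero weights give $W(\mathcal S)\ge1$. The maximum is finite and attained (Lemma 2).

The algorithm keeps a quadratic function of guesses $x$ for $w^\star$ and $\gamma_i$ for $\nabla f_i(w^\star)$, restricted to $\mu x+\sum_i\gamma_i=0$:

$$\Phi_k=\|x\|^2+\sum_{r:\,s_r\le k}\Big\langle\delta_r,\ a_rx+\frac{B_r\gamma_i+(a_r+B_r)\delta_r}{L_i}-v_r\Big\rangle.\tag{5}$$

For a completed request, $\delta_r=g_r-\gamma_i$. For a pending request, $\delta_r$ is an additional free variable. The vectors $v_r$ are chosen as follows.

**Algorithm 1.** Clocked polling

1. **Inputs:** a schedule and a feasible point of (4). Set $\bar p_i=0$ for all $i$.
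2. **For** $k=1,\dots,n$:
   - If event $k$ sends request $r$, find a minimizer $(\hat x,\hat\gamma,\hat\delta)$ of $\Phi_{k-1}$. Set
   $$v_r=a_r\hat x+\frac{B_r\hat\gamma_i}{L_i},\qquad y_r=\frac{v_r+B_r\bar p_i}{a_r+B_r}.$$
   - If event $k$ answers request $r$, put $A=A_{i,s_r}$ and update
   $$\bar p_i\leftarrow\frac{(A-B_r)\bar p_i+(a_r+B_r)(y_r-g_r/L_i)}{A+a_r}.$$
3. **Return** the $x$-part $\hat w$ of a minimizer of $\Phi_n$.

Requests with $a_r=B_r=0$ are ignored. The linear coefficients of $\Phi_k$ are running sums, so the master stores $O(1)$ vectors per worker. Each minimization is a linear system whose scalar matrix is shared by all $d$ coordinates.

**Proposition 1.** *For any feasible point of (4) with $W>0$, Algorithm 1 is well defined and satisfies*
$$\|\hat w-w^\star\|^2\le\|w^\star\|^2/W.$$

**Proposition 2.** *For every schedule and all $\mu,L_1,\dots,L_N>0$,*
$$\mathcal R(\mathcal S)=1/W(\mathcal S).$$
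*This remains true if each request may carry any fixed number of points, as the two-point requests of SVRG do.*

**Remark 1.** For one worker, take $B_r=A_{1,s_r}$ and the largest feasible $a_r$. Put $\sigma=\mu/(L_1+\mu)$ and $\tilde A=(L_1+\mu)^2A/L_1$. Successive clocks then satisfy $((1-\sigma)\tilde A'-\tilde A)^2=4\tilde A'(1+\sigma\tilde A)$, and the final clock gives $W=1+\sigma\tilde A$. This recovers the recursion and the bound of ITEM.

### 3.3. Ill-conditioned Problems

When $\mu$ is small, logarithmic clocks simplify the program. Give worker $i$ a real clock $u_{i,k}$ with a free initial value, which increases by $h_r\ge0$ when its request $r$ completes. Give each request a parameter $\theta_r\in[0,1]$, and use $h=\theta=0$ for idle workers. Define

$$\psi(u,h,\theta,\tau)=\frac{h^2}{\theta}+\frac{(u+h/2-\tau)^2}{1-\theta/4},$$

$$V(\mathcal S)=\sup\Big\{\tau_n-\tau_0:\ \sum_iL_i\,\psi(u_{i,k},h_{i,k},\theta_{i,k},\tau_k)\le1\ \text{ for all }k\Big\}.\tag{6}$$

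The vector of clocks traces a staircase, and the schedule dictates which coordinate moves next. The constraint keeps the staircase in a tube around the diagonal. Its maximal progress $V$ does not depend on $\mu$.

**Proposition 3.** *There are absolute constants $C,q_0>0$ with the following property. If $q:=\sqrt{\mu/\min_iL_i}\le q_0$, then every schedule satisfies*
$$(1-Cq)\sqrt\mu\,V(\mathcal S)-C\ln\kappa\ \le\ \tfrac12\ln W(\mathcal S)\ \le\ (1+Cq)\sqrt\mu\,V(\mathcal S).$$

## 4. Minimum-cost Schedules

### 4.1. The Joint Design Problem

Let a network assign any cost to each schedule that it supports. By Proposition 2, the least cost of guaranteeing $\mathbb E\|\hat w-w^\star\|^2\le\epsilon^2\|w^\star\|^2$, over all algorithms and schedules, is exactly

$$\mathrm{Cost}(\epsilon)=\inf\{\mathrm{cost}(\mathcal S):\ W(\mathcal S)\ge\epsilon^{-2}\}.$$

Below we assume $q\le q_0$, and $\Gamma$ denotes any limit point of $\sqrt\mu\,\mathrm{Cost}(\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$. Up to a factor $1+O(q)$, this is the cost per unit of progress in (6). For a lone worker with cost $c_i$ per request, that cost is
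$$\Gamma_i:=c_i\sqrt{L_i}.$$

### 4.2. Use Cases

#### 4.2.1. Stragglers

First let each request to worker $i$ cost $c_i>0$, and let these costs add, as in Anonymous (n.d.). We think of worker 1 as the straggler and of worker 2 as holding most of the curvature.

**Proposition 4.** *Let $N=2$ and $\rho=\sqrt{L_1/L_2}\le1/10$. Then*
$$\Gamma=\big(1+O(q+\sqrt\rho)\big)\min_{0<h\le1}\frac{\Gamma_1+2\Gamma_2\arcsin(h/2)}{h}.$$
*This is attained by following each poll of worker 1 with $\lceil2\arcsin(h/2)/\rho\rceil$ polls of worker 2, for a suitable $h$.*

Differentiation shows that $h=1$ is the minimizer whenever $\Gamma_1\ge(2/\sqrt3-\pi/3)\Gamma_2\approx0.108\,\Gamma_2$. The minimum is then

$$\Gamma_1+\frac\pi3\,\Gamma_2.$$

To leading order, the straggler is polled no more often than triple momentum would poll it alone. Its partner pays about $4.7\%$ more than it would alone. This gives the sharp constant for two-term gradient sliding on a prescribed schedule, in the limit of widely separated smoothness constants.

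Now let $c_i$ be the time needed to serve a request. Workers run concurrently, and the cost is the elapsed time.

**Proposition 5.** *For any number of concurrent workers,*
$$(1-O(q))\Big(\sum_i\Gamma_i^2\Big)^{1/2}\le\Gamma\le(1+O(q))\frac2{\sqrt3}\Big(\sum_i\Gamma_i^2\Big)^{1/2}.$$
*The upper bound is met by polling each worker again as soon as it replies.*

To leading order, this simple policy is within $16\%$ of the best schedule. Waiting for all workers in every round costs $\sqrt\Lambda\max_ic_i$ per unit of progress, which can be arbitrarily larger.

#### 4.2.2. Congestion in Wireless Communications

Suppose that all $L_i$ are equal and that communication proceeds in rounds. A round sends requests to a batch of $b$ workers, then receives all their replies, at an arbitrary cost $c(b)>0$. Batches and their sizes may vary between rounds. Put

$$K(m)=\frac{m^2+9m+2}{12}.$$

**Proposition 6.** *In this model,*
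$$\Gamma\ge(1-O(q))\sqrt\Lambda\ \min_{b\in[N]}c(b)\sqrt{K(N/b)}.$$
*If a minimizing $b$ divides $N$, cycling through $N/b$ fixed groups attains this bound up to a factor $1+O(q)$.*

For example, hearing half of the workers per round multiplies the optimal number of rounds by $\sqrt2$. Hearing a tenth of them multiplies it by $4$.

In the congestion model of Anonymous (n.d.), load $b$ gives throughput $r_0be^{-b/r_1}$. Delivering a batch then takes time $c(b)=e^{b/r_1}/r_0$. Maximizing throughput suggests polling everyone as soon as $r_1\ge N$. But for even $N$ and $r_1=N$, alternating between two halves is about $14\%$ cheaper, since $\sqrt{2e}/e\approx0.86$.

## 5. Conclusions

We found the exact minimax accuracy of every polling schedule for problem (1), together with an algorithm that attains it. Joint design therefore reduces to optimizing an explicit function of the schedule, and this gives sharp costs for a straggler and for a congested channel. The corresponding exact values for data-dependent schedules, and for guarantees averaged over arbitrary sampling laws, are left open here.

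# Appendices

## A. Useful Definitions and Lemmas

For real $x$, $\gamma_i$ and $\delta_r$ with $\mu x+\sum_i\gamma_i=0$, define

$$M_k(x,\gamma,\delta)=x^2+\sum_iA_{i,k}\gamma_i\Big(\frac{\gamma_i}{L_i}-x\Big)+\sum_{r\text{ pending}}\delta_r\Big(a_rx+\frac{B_r\gamma_i+(a_r+B_r)\delta_r}{L_i}\Big).$$

The quadratic part of $\Phi_k$ is the sum of $M_k$ over the $d$ coordinates.

Let $\mathcal C$ be the polyhedral cone of weights satisfying $a_r\ge0$ and $-a_r\le B_r\le A_{i(r),s_r}$. It allows negative $B_r$, which the lower bound will need.

A *test point* $\omega=(k,\gamma,\delta)$ consists of a state and an argument of $M_k$ with $x=1$. We write $M_k(1,\gamma,\delta)=1+\ell_\omega(a,B)$, where $\ell_\omega$ is linear.

**Lemma 1.** *(a) Every feasible point of (4) satisfies $M_k\ge W\mathbb 1_{k=n}x^2$ for all $k$.*

*(b) If $(a,B)\in\mathcal C$ satisfies these inequalities at all test points, then $(a,B^+,T,W)$ is feasible for some $T$.*

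**Lemma 2.** *There are finitely many test points whose inequalities $\ell_\omega\ge-1$ cut out a bounded subset of $\mathcal C$. Moreover, the maximum in (4) is finite and attained.*

**Lemma 3.** *Let $h\ge0$ and $\theta\in[0,1]$, and set*
$$A=e^{2u},\qquad A+a=e^{2(u+h)},\qquad a+B=\theta(A+a),\qquad T=e^{2\tau}.$$
*If $\min\{\chi/T,\psi\}\le q^2$ and $q$ is below an absolute constant, then $\chi/T=(1+O(q))\psi$.*

## B. Proofs

### B.1. Lemma 1

Put $x=1$, $\gamma_i=L_i\xi_i$ and $\delta_r=L_i\eta_i$, so that $\sum_iL_i\xi_i=-\mu$. Let $E_i$ denote the expression in braces in (2) for worker $i$. For any $T$,
$$M_k=1+\mu T-\sum_iL_iE_i.$$
This proves (a) for $x=1$. Homogeneity and continuity give the general case.

For (b), fix $k$ and, using the weights of worker $i$, define
$$e_i(\xi)=A\xi(1-\xi)+\frac{(a+B^+\xi)^2}{4(a+B^+)}.$$
Since $B^+\le A$, this function is concave. Its derivative at zero is nonnegative, so it is nondecreasing on $(-\infty,0]$. We claim that
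$$\sum_iL_ie_i(\xi_i)\le1-W\mathbb 1_{k=n}\quad\text{whenever}\quad\sum_iL_i\xi_i\le-\mu.\tag{B.1}$$

If $B<0$, then $e_i(\xi)=A\xi(1-\xi)+a/4$ is maximized at $1/2$. We may therefore assume $\xi_i\le1/2$ for these workers. By raising negative coordinates toward zero, we may also assume $\sum_iL_i\xi_i=-\mu$.

Take $T=0$. If $B\ge0$, then $\max_\eta E_i=e_i(\xi_i)$. If $B<0$, the choice $\eta=-1/2$ gives
$$E_i=e_i(\xi_i)+B(2\xi_i-1)/4\ge e_i(\xi_i).\tag{B.2}$$
The hypothesis on $M_k$ now proves (B.1).

Inequality (B.1) bounds a concave maximization with one affine constraint. Lagrange duality provides $T_k\ge0$ such that
$$\sum_iL_i\sup_\xi\{e_i(\xi)-T_k\xi\}-\mu T_k\le1-W\mathbb 1_{k=n}.$$
These suprema equal $\chi(A,a,B^+,T_k)$. ∎

### B.2. Lemma 2

A nonzero element of $\mathcal C$ has some $a_r>0$. Choose the first such request to be sent. In state $s_r$ all clocks vanish, so $B_r\le0$.

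Take $\gamma_{i(r)}=-\mu$, take $\delta_r<0$ small, and set the other $\gamma$'s and $\delta$'s to zero. Then
$$\ell_\omega=\delta_r\big(a_r-B_r\mu/L_i+O(\delta_r)\big)<0.$$
By compactness, a finite family of test points has $\min_\omega\ell_\omega\le-c<0$ on the unit vectors of $\mathcal C$. This proves the first assertion.

By Lemma 1, the set of feasible triples $(a,B,W)$ with $W\ge1$ is closed. We have just bounded $(a,B)$, and any one test point with $k=n$ then bounds $W$. The set is therefore compact, and it is nonempty. ∎

### B.3. Proposition 1

**The quadratic stays nonnegative.** Each $\Phi_k$ is convex by Lemma 1(a). We show by induction that $\Phi_k\ge0$. This also makes the algorithm well defined, since a quadratic that is bounded below attains its minimum.

The claim holds for $\Phi_0=\|x\|^2$. A reply restricts the quadratic to the affine subspace $\delta_r=g_r-\gamma_i$, which preserves nonnegativity. A send adds the term
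$$\Big\langle\delta_r,\ a_r(x-\hat x)+\frac{B_r(\gamma_i-\hat\gamma_i)+(a_r+B_r)\delta_r}{L_i}\Big\rangle.$$
This term and its gradient vanish at the old minimizer extended by $\delta_r=0$. That point is therefore stationary for the convex function $\Phi_k$, and the minimum value does not change.

**The quadratic is small at the solution.** Fix a worker and write $L=L_i$, $g^\star=\nabla f_i(w^\star)$ and $p^\star=w^\star-g^\star/L$. For a point $y$ with gradient $g$, put $p(y)=y-g/L$ and
$$\phi(y)=f_i(y)-f_i(w^\star)-\langle g^\star,y-w^\star\rangle-\frac{\|g-g^\star\|^2}{2L}.$$
Smooth convex functions satisfy
$$f_i(y')\ge f_i(y)+\langle g,y'-y\rangle+\frac{\|\nabla f_i(y')-g\|^2}{2L}.$$
This gives $\phi\ge0$ and, after rearrangement,
$$\phi(y')\ge\phi(y)+\langle g-g^\star,\ p(y')-p(y)\rangle.\tag{B.3}$$

Once the worker's clock $A$ is positive, $\bar p_i$ is a convex combination of its past points $p(y_j)$. Let $\bar\phi$ be the same combination of the values $\phi(y_j)$.

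Apply (B.3) at $y=y_r$, with $y'=w^\star$ weighted by $a_r$ and with that combination weighted by $B_r$. We obtain
$$Q_r:=\big\langle g_r-g^\star,\ (a_r+B_r)p(y_r)-B_r\bar p_i-a_rp^\star\big\rangle\ \ge\ (a_r+B_r)\phi(y_r)-B_r\bar\phi.$$
The right side is the increment of $A\bar\phi$, which starts at zero and stays nonnegative. Hence $\sum_rQ_r\ge0$.

Since $v_r=(a_r+B_r)y_r-B_r\bar p_i$, the term of request $r$ in (5) equals $-Q_r$ at $x=w^\star$ and $\gamma_i=\nabla f_i(w^\star)$. So $\Phi_n\le\|w^\star\|^2$ at that point. Expanding $\Phi_n$ about its minimizer and using Lemma 1(a) gives
$$\|w^\star\|^2\ge\min\Phi_n+W\|w^\star-\hat w\|^2\ge W\|w^\star-\hat w\|^2.\qquad∎$$

### B.4. Proposition 2

Proposition 1 gives $\mathcal R\le1/W(\mathcal S)$. Fix $W'>W(\mathcal S)$. We prove that $\mathcal R\ge1/W'$.

**Step 1: a dual certificate.** By Lemma 1(b), the inequalities $1+\ell_\omega\ge W'\mathbb 1_{k=n}$ have no common solution in $\mathcal C$. By Lemma 2 and compactness, this is already true for a finite family $\Omega$ of test points. Farkas' lemma gives numbers $m_\omega\ge0$ with
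$$\sum_\omega m_\omega\ell_\omega\le0\ \text{ on }\mathcal C,\qquad\sum_\omega m_\omega<W'\sum_{\omega:\,k=n}m_\omega.\tag{B.4}$$

Define vectors $x^\star$, $g_i^\star$ and $d_r$ in $\mathbb R^\Omega$ whose coordinates at $\omega=(k,\gamma,\delta)$ are $\sqrt{m_\omega}$, $\sqrt{m_\omega}\gamma_i$ and $\sqrt{m_\omega}\delta_r$, respectively. The last is zero when $r$ is not pending in state $k$.

Each coordinate is labelled by its state. Let $P_{<k}$ and $P_{\ge k}$ be the corresponding coordinate projections. Then
$$\mu x^\star+\sum_ig_i^\star=0,\qquad\|x^\star\|^2<W'\|P_{\ge n}x^\star\|^2.\tag{B.5}$$

Put $p_i^\star=x^\star-g_i^\star/L_i$. The first part of (B.4) says that $\sum_r(a_r\alpha_r+B_r\beta_r)\ge0$ on $\mathcal C$, where
$$\alpha_r=\langle P_{\ge t_r}g_i^\star,p_i^\star\rangle-\langle d_r,x^\star+d_r/L_i\rangle,\qquad\beta_r=-\langle d_r,g_i^\star+d_r\rangle/L_i.$$

**Step 2: slopes and offsets.** Fix a worker, drop its index, and number its requests $1,\dots,J$. Define
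$$G_j=P_{<t_j}g^\star+d_j,\qquad H_j=\sum_{l=j}^J\beta_l^-,\qquad G_{J+1}=g^\star,\qquad H_{J+1}=0.$$

Consider the element of $\mathcal C$ with the following weights, all others being zero:

- $a_j=1$;
- $B_j=-1$ if $\beta_j>0$;
- $B_l=1$ for each $l>j$ with $\beta_l<0$.

Step 1 gives $\alpha_j-\beta_j^+-H_{j+1}\ge0$, that is, $\alpha_j-\beta_j\ge H_j$. Since $\alpha_j-\beta_j=\langle g^\star-G_j,p^\star\rangle$, we have
$$\langle G_j,p^\star\rangle+H_j\le\langle G_{J+1},p^\star\rangle.\tag{B.6}$$

The requests of one worker do not overlap. Hence, for $l>j$, the vector $G_l-G_j$ vanishes on states below $s_j$ and equals $-d_j$ on states below $t_j$. Consequently,
$$\langle G_l-G_j,G_{j'}\rangle=0\quad(j'<j),\qquad\langle G_l-G_j,G_j\rangle=L\beta_j.\tag{B.7}$$

**Step 3: the functions.** Let $U:\mathbb R^\Omega\to\mathbb R^d$ be a linear isometry, and let $\varepsilon\in[0,1]$. For the worker under consideration, define
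$$F(p)=\max\Big\{\max_{j\le J+1}\big(\langle UG_j,p\rangle+H_j-j\varepsilon\big),\ \ D\|p\|-D'\Big\},$$
$$f_i(y)=\min_p\Big\{F(p)+\frac L2\|p-y\|^2\Big\}.$$
Take $D>\max_j\|G_j\|$. Take $D'$ so large that the radial term is inactive at $0$ and at $Up^\star$. These choices can be made independently of $d$, $U$ and $\varepsilon$.

As a Moreau envelope, $f_i$ is convex and $L$-smooth. Its gradient is $L(y-p)$, where $p$ is the minimizer above.

For $\varepsilon=0$, (B.6) gives $Ug^\star\in\partial F(Up^\star)$, and hence $\nabla f_i(Ux^\star)=Ug^\star$. By (B.5), the solution of (1) is then $Ux^\star$.

For $\varepsilon>0$, the objective decreases pointwise by at most $n\varepsilon$, since the numbers $J+1$ sum to at most $n$. Strong convexity therefore gives
$$\|w^\star-Ux^\star\|\le\sqrt{2n\varepsilon/\mu}.\tag{B.8}$$

**Step 4: what a reply reveals.** Let $F^{(j)}$ omit the affine terms with index above $j$, and let $f_i^{(j)}$ be its envelope. This function depends only on the columns of $U$ with states below $t_j$.

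We claim that there is a radius $R$, independent of $d$ and $U$, such that $f_i$ and $f_i^{(j)}$ have the same value and gradient at $y$ whenever
$$\|y\|>R\qquad\text{or}\qquad|\langle U(G_l-G_j),y\rangle|\le\varepsilon\ \text{ for all }l>j.\tag{B.9}$$

Let $p$ be the minimizer defining $f_i^{(j)}(y)$. Since $F\ge F^{(j)}$, it suffices to show that $F(p)=F^{(j)}(p)$.

We have $\|y-p\|\le D/L$. For $\|y\|$ beyond a fixed radius, the radial term thus exceeds every affine term at $p$. This settles the first case.

In the second case, optimality of $p$ gives
$$(1+\nu)p=y-\frac1L\sum_{j'\le j}\lambda_{j'}UG_{j'}$$
for some $\nu\ge0$ and $\lambda_{j'}\in[0,1]$. By (B.7), for every $l>j$,
$$\langle U(G_l-G_j),p\rangle\le\frac{\varepsilon-\lambda_j\beta_j}{1+\nu}\le\varepsilon+\beta_j^-\le(H_j-j\varepsilon)-(H_l-l\varepsilon).$$
So term $l$ does not exceed term $j$ at $p$, which proves the claim.

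**Step 5: arbitrary algorithms.** Fix $\varepsilon>0$ and draw $U$ uniformly. Consider the run in which the $j$th request of each worker is answered using $f_i^{(j)}$.

The point sent at event $s_j$ is determined by the algorithm's randomness and the columns of $U$ with states below $s_j$. Given these, each $U(G_l-G_j)$ is uniform on a sphere of fixed radius in a subspace of dimension at least $d-|\Omega|$.

By Chebyshev's inequality and a union bound, (B.9) holds for all queries with probability $1-O(1/d)$, uniformly over algorithms. The same is true with any fixed number of points per request. On this event, the modified run coincides with the true run.

The output of the modified run depends only on the algorithm's randomness and the columns with states below $n$. Given these, $UP_{\ge n}x^\star$ is again uniform on a high-dimensional sphere. Its distance from any fixed line tends in probability to its norm. Hence
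$$\|\hat w-Ux^\star\|\ge\|P_{\ge n}x^\star\|-o(1)$$
with probability tending to one, uniformly over algorithms.

Let $d\to\infty$ and then $\varepsilon\to0$. By (B.8) and (B.5),
$$\mathcal R\ge\|P_{\ge n}x^\star\|^2/\|x^\star\|^2>1/W'.\qquad∎$$

### B.5. Lemma 3

By homogeneity, take $T=1$ and $\tau=0$. If $\theta=0<h$, both sides are infinite and the hypothesis fails. If $\theta=h=0$, then $\chi=\sinh^2u$ and $\psi=u^2$, and the claim follows.

Now let $\theta>0$ and put $X=a^2/(4(a+B))$. Suppose first that $\chi\le q^2$. Setting $\xi=0$ or $\eta=0$ in (2) gives $X\le q^2$ and $(A-1)^2\le4Aq^2$. Since $a^2\le4X(A+a)$, it follows that $u,h=O(q)$. If instead $\psi\le q^2$, then $u,h=O(q)$ directly.

In both cases,
$$X=(1+O(q))\,h^2/\theta,\qquad\psi=O(q^2),\qquad u^2+h^2+X=O(\psi).$$

The second denominator in (3) equals
$$4A-\theta(A+a)+2a-4X=(4-\theta)(1+O(q)).$$
It is positive, so (3) is valid even when $B<0$. The quantity squared in the numerator is
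$$A+a/2-1-2X=2(u+h/2)+O(\psi).$$
Substitution gives $\chi=(1+O(q))\psi+O(\psi^{3/2})=(1+O(q))\psi$. ∎

### B.6. Proposition 3

**Upper bound.** Take an optimal point of (4). Necessarily $T_0=0$. Add $1/\mu$ to every $A_{i,k}$ and every $T_k$. By (2), no value of $\chi$ increases.

The shifted clocks satisfy $\sum_iL_i\chi_i\le\mu T_k$ and $W\le T_n/T_0$. In particular, each $\chi_i/T_k\le q^2$.

By Lemma 3, the corresponding logarithmic clocks satisfy $\sum_iL_i\psi_i\le(1+O(q))\mu$. Dividing $u$, $h$ and $\tau$ by $(1+O(q))\sqrt\mu$ gives a feasible point of (6). This proves the upper bound.

**Lower bound.** Take a feasible point of (6) with $\tau_0=0$ and progress $v$. Multiply $u$, $h$ and $\tau$ by $(1-C_1q)\sqrt\mu$. Define $A$, $a$, $B$ and $T$ as in Lemma 3, and multiply them by $\zeta=1/(2\Lambda)$. For a large enough absolute constant $C_1$,
$$\sum_iL_i\chi_i\le(1-q)\mu T_k.$$

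Replace every negative $B$ by zero. This does not increase $\chi$. Indeed, at $B=0$ the supremum (2) is attained at $\eta=-1/2$ and $\xi=(A-T)/(2A)\le1/2$, where the comparison (B.2) applies.

It remains to start the clocks at zero. For each worker's first request, set $B=0$ and let $a$ be its clock value after the reply. States in which every worker has replied are unaffected.

In any other state, some worker's logarithmic clock still has its initial value. Every $\psi_i$ is at most $q^2$, so $\tau_k=O(q)$ and every worker has $A+a\le2\zeta$. Set $T_k=0$ in these states. Formula (3) gives
$$\chi(A,a,B,0)\le a/4+3A/4\le2\zeta,$$
so their constraints hold.

The final constraint permits $W=q\mu T_n$. Therefore
$$\tfrac12\ln W(\mathcal S)\ge(1-C_1q)\sqrt\mu\,v-\tfrac12\ln(2\kappa/q).$$
Since $1/q\le\sqrt\kappa$, the result follows. ∎

### B.7. Proposition 4

By Proposition 3, this proof and the next two only need to bound the cost of progress $v$ in (6). All workers are idle in states $0$ and $n$, so each worker's steps sum to $v+O(1)$. Additive $O(1)$ terms may depend on the network, but not on the schedule.

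Rescale so that $L_1=1$ and $L_2=\rho^{-2}$. Then $\Gamma_1=c_1$ and $\Gamma_2=c_2/\rho$. Write $z=u_2-u_1$.

**Lower bound.** Postponing each send until just before its reply changes no cost and loses no information. We may thus assume that the schedule is serial. Define
$$\Psi(z)=\int_0^z\Big(1-\min\{(|t|-2\rho)^+,\tfrac12\}^2\Big)^{-1/2}dt.$$

A poll of worker 2 with step $h$ satisfies
$$\frac{h^2+(u_2+h/2-\tau)^2}{\rho^2}+(u_1-\tau)^2\le1.$$
For every $t\in[z,z+h]$, this implies $|u_1-\tau|\ge(|t|-2\rho)^+$, and therefore $h\Psi'(t)\le\rho$. The poll raises $\Psi(z)$ by at most $\rho$.

A poll of worker 1 has $h\le1$ and lowers $z$ by $h$. The function $\Psi'$ is even and nondecreasing in $|t|$. So this poll lowers $\Psi(z)$ by at least
$$2\Psi(h/2)\ge(1-O(\rho))\,2\arcsin(h/2).$$

The initial and final values of $z$ are bounded. Summing over all polls shows that the cost is at least
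$$(1-O(\rho))\sum_{r:\,i(r)=1}\big(\Gamma_1+2\Gamma_2\arcsin(h_r/2)\big)-O(1).$$
Each summand is at least $h_r$ times the minimum in the proposition, and these $h_r$ sum to $v+O(1)$.

**Upper bound.** Use $\theta=1$ for all requests, and start from $z=h/2$. Poll worker 1 with step $h$ and $\tau=u_2$. The constraint reads $h^2\le1$, and afterwards $z=-h/2$.

Now return to $z=h/2$ with $\lceil2\arcsin(h/2)/\rho\rceil$ polls of worker 2, using equal increments $2\vartheta\le\rho$ of $\arcsin z$. For a step from $\sin(\varphi-\vartheta)$ to $\sin(\varphi+\vartheta)$, place $\tau$ at the midpoint of worker 2's step. The left side of the constraint is
$$\frac{4\cos^2\varphi\,\sin^2\vartheta}{\rho^2}+\sin^2\varphi\,\cos^2\vartheta\le1.$$
When no request is pending, use $\tau=u_2$. Each period gives progress $h$.

Raising a minimizing $h$ to $\max\{h,\sqrt\rho\}$ increases the objective by at most a factor $1+O(\rho)$. Rounding up the number of polls then costs a factor $1+O(\sqrt\rho)$. ∎

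### B.8. Proposition 5

**Lower bound.** Let the schedule take time $t$. At every moment, the pending steps satisfy $\sum_iL_ih_i^2\le1$. Integrating over time gives
$$\sum_iL_ic_i\sum_{r:\,i(r)=i}h_r^2\le t.$$
Worker $i$ serves at most $t/c_i$ requests. By Cauchy–Schwarz, $(v-O(1))^2\sum_iL_ic_i^2\le t^2$ for large $v$.

**Upper bound.** Poll every worker continuously, omitting requests that would end after time $t$. Start all clocks at zero, and use $h_r=\nu c_i$ and $\theta_r=1$. Let $\tau_k$ be $\nu$ times the time of event $k$.

A busy worker has $|u+h/2-\tau|\le h/2$, so $\psi\le\frac43\nu^2c_i^2$. An idle worker has $\psi\le\nu^2c_i^2$. Thus $\nu^{-2}=\frac43\sum_iL_ic_i^2$ is feasible, and the progress is $\nu t-O(1)$. ∎

### B.9. Proposition 6

**Lower bound.** Let $\langle\cdot\rangle$ denote the average over workers, and use the potential
$$\Psi=\tfrac13\big\langle(u-\langle u\rangle)^3\big\rangle.$$
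It is bounded in states $0$ and $n$.

Consider a round with batch size $b$, and put $m=N/b$. Let $h$ be the vector of steps, $\bar h=\langle h\rangle$ and $e=h-\bar h$. Let $z$ be $u+h/2$ minus its average. The state in which the whole batch is pending gives
$$\langle h^2\rangle+\langle z^2\rangle\le1/\Lambda.$$

Over the round,
$$\Delta\Psi=\langle z^2e\rangle+\tfrac1{12}\langle e^3\rangle\ge-\bar h\langle z^2\rangle+\tfrac1{12}\big(\langle h^3\rangle-3\bar h\langle h^2\rangle+2\bar h^3\big).$$
The vector $h$ is nonnegative and supported on $b$ workers. Hence $\langle h^2\rangle\ge m\bar h^2$ and $\langle h^3\rangle\ge m^2\bar h^3$. It follows that
$$\Delta\Psi+\frac{\bar h}\Lambda\ge\tfrac34\bar h\langle h^2\rangle+\tfrac1{12}\langle h^3\rangle+\tfrac16\bar h^3\ge K(m)\,\bar h^3.$$

Sum over the rounds $j$, and put $Y=\sum_j\bar h_j=v+O(1)$. Hölder's inequality gives
$$Y^3\le\Big(\sum_j\Lambda K(m_j)\bar h_j^3\Big)\Big(\sum_j\frac1{\sqrt{\Lambda K(m_j)}}\Big)^2\le(Y+O(1))\Big(\sum_j\frac1{\sqrt{\Lambda K(m_j)}}\Big)^2.$$
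So $\sum_j(\Lambda K(m_j))^{-1/2}\ge v-O(1)$. The cost is at least this sum times $\min_bc(b)\sqrt{\Lambda K(N/b)}$.

**Upper bound.** Split the workers into $m=N/b$ groups, with clocks staggered by $h/m$. In each round, poll the group that is furthest behind, with step $h$ and $\theta=1$. Place $\tau$ at the midpoint of that step throughout the round.

A member of the polled group has $\psi=h^2$ while busy and $\psi=h^2/4$ while idle. The other groups have offsets $h(j/m-1/2)$ for $1\le j<m$. Every state therefore satisfies
$$\sum_iL_i\psi_i\le\frac{\Lambda h^2}{m}\Big(1+\frac{(m-1)(m-2)}{12m}\Big)=\frac{\Lambda h^2K(m)}{m^2}.$$
Choosing $h=m/\sqrt{\Lambda K(m)}$ gives progress $1/\sqrt{\Lambda K(m)}$ per round, at cost $c(b)$. ∎
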